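\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\Diag}{\operatorname{Diag}}

\title{Short Proofs for Learning by Redistributing Nonconvexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many nonconvex regularizers differ from a standard convex one by a smooth concave function, which can be absorbed into the loss. Yao and Kwok developed this idea for group and low-rank regularizers, and showed that an inexact accelerated proximal algorithm on the transformed problem has only critical limit points. In this paper, we give short, self-contained proofs of both results. The decomposition follows from a law of cosines for the singular value decomposition. One termwise comparison gives differentiability, concavity and Lipschitz smoothness, for vectors and matrices together, and improves the modulus from $2\rho$ to the optimal $\rho$. The convergence theorem and its $O(1/T)$ rate follow from one inequality between objective values, used twice. The proofs need no second derivatives, no theory of spectral functions, and no continuity property of proximal maps or subdifferentials.
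\end{abstract}

\noindent\textbf{Keywords:} Nonconvex regularization, Singular values, Proximal algorithm, Inexact proximal step

\section{Introduction}
\label{sec:intro}

A regularized learning problem has the form
\begin{equation}
\min_x F(x) \equiv f(x) + g(x),
\label{eq:pro}
\end{equation}
with a loss $f$ and a regularizer $g$. The usual convex regularizers add up magnitudes, such as absolute values, norms of groups, or singular values. To reduce their bias, one can first apply a concave function $\kappa$ to each magnitude. Common choices are SCAD \citep{fan2001}, the log-sum penalty \citep{candes2008} and MCP \citep{zhang2010}. The price is a harder proximal step.

\citet{yao2016} avoid this price by redistributing the nonconvexity. Their central result is that $g = \bar g + \breve g$, where $\breve g$ is a multiple of the original convex regularizer, and $\bar g$ is concave and Lipschitz smooth (Propositions~1 and~5, in their Section~3).\footnote{All references to the statements and proofs of that paper are to its arXiv version.} Their main convergence theorem concerns an inexact accelerated proximal algorithm with loss $f+\bar g$ and regularizer $\breve g$. If the errors are summable, the iterates have a limit point, and all limit points are critical (Theorem~7, in their Section~4.1.3). The original proofs use six lemmas for vectors, two cited results on spectral functions for matrices, and a further lemma with a three-case analysis for convergence.

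In this paper, we prove both results from the singular value decomposition (SVD) and first-order calculus. For the decomposition, we write the squared distance between two matrices, the squared distance between their candidate gradients, and the Taylor remainder as sums with \emph{the same nonnegative weights}. Every claim then becomes a scalar inequality, and vectors are just matrices with one row. For convergence, we eliminate the gradient from the inexact proximal step \emph{before} taking any limit. The inequality that remains involves only $F$ and distances, and it gives both descent and criticality.

Section~\ref{sec:related} discusses earlier proofs and the ideas taken from them. The decomposition is stated in Section~\ref{sec:shift}, and its use in algorithms in Section~\ref{sec:use}. Section~\ref{sec:conc} concludes, and Appendix~\ref{sec:proofs} contains the complete proofs.

\subsection*{Notation}

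Variables lie in a finite-dimensional Euclidean space with norm $\|\cdot\|$, which for matrices is the Frobenius norm. A matrix $X\in\R^{m\times n}$ with $m\le n$ has singular values $\sigma_1(X),\dots,\sigma_m(X)$ and nuclear norm $\|X\|_*=\sum_i\sigma_i(X)$. A vector $z$ is regarded as a matrix with one row, whose only singular value is $\|z\|$. For a differentiable function $h$, let
\[
R_h(z,v) = h(z)-h(v)-\la\nabla h(v),z-v\ra .
\]
We call $h$ $L$-Lipschitz smooth if $\nabla h$ is $L$-Lipschitz. Integrating along the segment from $v$ to $z$ then gives
\begin{equation}
|R_h(z,v)|\le \tfrac L2\|z-v\|^2 .
\label{eq:taylor}
\end{equation}
The subdifferential of a convex function $h$ is denoted $\partial h$.

\section{Related Works}
\label{sec:related}

None of the results reviewed in this section is invoked in our proofs. They are the points of comparison, and the sources of several ideas.

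\subsection{Decomposition of Nonconvex Regularizers}

Splitting a penalty into a norm and a smooth concave part appears in \citet{wang2014} for coordinatewise penalties, and in \citet{gui2016} for singular values. For groups, \citet{yao2016} consider $h(z)=\kappa(\|z\|)-\kappa'(0)\|z\|$, where $\kappa'$ is $\rho$-Lipschitz. They treat the origin separately, bound second derivatives piece by piece along coordinate lines, and obtain concavity from a composition rule. Their smoothness argument also has a gap. It uses $|\nabla_i h(x)-\nabla_i h(y)|\le2\rho|x_i-y_i|$ for arbitrary $x$ and $y$, which fails for the log-sum penalty at $x=(1,0)$ and $y=(1,1)$. The proof given here does not use coordinates.

\subsection{Functions of Singular Values}

The matrix case can be assembled from two existing results. \citet{lewis1995} transfers convexity and differentiability from a function of the singular values to the matrix function, using von Neumann's trace inequality and conjugacy; see also \citet{drusvyatskiy2015}. \citet{andersson2016} show that applying a real Lipschitz function that vanishes at zero to the singular values preserves its Lipschitz constant. They use the Birkhoff--von Neumann theorem to find the extreme points of a set of doubly substochastic matrices. Together, these results already imply the modulus $\rho$. Our contribution is to replace both by one direct computation.

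That computation has classical ancestors. Bounding products of inner products of singular vectors by a doubly stochastic matrix is the device in the proof of von Neumann's inequality by \citet{mirsky1975}. We keep the slack in this bound as a second family of weights, so that no rearrangement or extreme-point argument is needed. The one-term case of our Lipschitz comparison is in \citet[Proposition~4.1]{andersson2016}. For symmetric matrices, termwise comparison is the usual route to Klein's inequality \citep[Proposition~8.3.5]{tropp2015} and to the Lipschitz estimate of \citet{kittaneh1985}. Our identities are singular value analogues of those expansions, and could also be derived from them by symmetric dilation.

\subsection{Convergence of Proximal Algorithms}

The algorithm of \citet{yao2016} combines the safeguarded acceleration (nmAPG) of \citet{li2015} with the error criterion of \citet{schmidt2011}. Its original analysis passes to the limit in subdifferential inclusions, with separate cases according to which kinds of step occur infinitely often. Close variants are studied by \citet{yao2017}, who also bound the distance to the exact proximal step, and by \citet{gu2018}, who work with $\epsilon$-subdifferentials.

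The simplest related proof that we know is that of \citet[Theorem~4]{pauwels2024}, for exact steps without acceleration. It proves descent, uses closedness of the proximal map to obtain a fixed point, and deduces stationarity and a global quadratic lower bound on $F$. \citet{themelis2018} observed that such a bound characterizes fixed points, for small stepsizes, without reference to the splitting of $F$.

We keep the standard descent and telescoping step, but reach the quadratic bound directly, without the proximal map or its fixed points. Inexactness and acceleration then require no additional lemma. Our starting point is the known interpretation of a proximal gradient step as a Bregman proximal step on $F$ \citep[see, e.g.,][]{ahookhosh2021}.

\section{Shifting Nonconvexity by a Law of Cosines}
\label{sec:shift}

We work under the assumptions of \citet{yao2016} on problem~\eqref{eq:pro}.
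\begin{itemize}
\item[A1.] $\inf F>-\infty$, and $F(x)\to\infty$ as $\|x\|\to\infty$.
\item[A2.] The loss $f$, which need not be convex, is $L$-Lipschitz smooth.
\end{itemize}
The function $\kappa:[0,\infty)\to\R$ is concave, non-decreasing and $\rho$-Lipschitz smooth, with $\kappa(0)=0$. Put $\kappa_0=\kappa'(0)\ge0$. The original requirement that $\kappa''$ exist outside a finite set is not needed.

\begin{theorem}
\label{thm:smooth}
The function $h(X)=\sum_{i=1}^m\kappa(\sigma_i(X))-\kappa_0\|X\|_*$ is concave and $\rho$-Lipschitz smooth on $\R^{m\times n}$. In particular, so is $\kappa(\|z\|)-\kappa_0\|z\|$ on $\R^n$.
\end{theorem}

The idea can be seen on vectors. For unit vectors $u$ and $p$, the law of cosines reads
\[
\|au-bp\|^2=(a-b)^2+2e\,ab,\qquad e=1-\la u,p\ra\ge0 .
\]
The gradient of $-h$ keeps the direction of a vector and changes its length $a$ to $\kappa_0-\kappa'(a)$. This multiplies each term on the right by at most $\rho^2$. For matrices, the right-hand side becomes a nonnegative combination of such terms, and the Taylor remainder has a matching expansion.

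Next, consider regularizers of the form
\begin{equation}
g(x)=\sum_{k=1}^K\mu_k\sum_i\kappa\big(\sigma_i(A_kx+B_k)\big),
\label{eq:g}
\end{equation}
where $\mu_k\ge0$, each $A_k$ is a linear map into a space of vectors or matrices, and $B_k$ is fixed. This includes both classes of \citet{yao2016}:
\begin{itemize}
\item[\textbf{C1.}] $g(x)=\sum_k\mu_k\,\kappa(\|A_kx\|)$, which covers group, tree-structured and total variation regularizers;
\item[\textbf{C2.}] $g(X)=\mu\sum_i\kappa(\sigma_i(X))$, which covers low-rank regularizers.
\end{itemize}
The offsets $B_k$ also accommodate the nonsmooth losses of their Section~4.6.

\begin{corollary}
\label{cor:split}
For $g$ in \eqref{eq:g}, let $\breve g(x)=\kappa_0\sum_k\mu_k\|A_kx+B_k\|_*$ and $\lambda=\max_{\|z\|=1}\sum_k\mu_k\|A_kz\|^2$. Then $\breve g$ is convex, and $\bar g=g-\breve g$ is concave and $\rho\lambda$-Lipschitz smooth.
\end{corollary}

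\begin{remark}
If $\rho$ is the least Lipschitz constant of $\kappa'$, restricting $h$ to a ray of rank-one matrices shows that Theorem~\ref{thm:smooth} is optimal. In Corollary~\ref{cor:split}, we have $\lambda=\mu$ for C2, and $\lambda\le\|A\|_F^2$ for a single term $\kappa(\|Ax\|)$. The moduli printed by \citet{yao2016} for these two cases, $2\rho$ and $2\rho\|A\|_F$, omit the factor $\mu$ and the square. Both are necessary: for MCP and scalar $A$, the function $\mu(\kappa(|Ax|)-\kappa_0|Ax|)$ equals $-\frac12\rho\mu A^2x^2$ near zero.
\end{remark}

By Corollary~\ref{cor:split}, the objective in \eqref{eq:pro} becomes
\[
F=\bar f+\breve g,\qquad \bar f=f+\bar g,
\]
with $\bar f$ Lipschitz smooth and $\breve g$ convex and continuous. Let $\bar L$ be any Lipschitz constant of $\nabla\bar f$, for example $L+\rho\lambda$. As in \citet{yao2016}, $X$ is a \emph{critical point} of \eqref{eq:pro} if $0\in\nabla\bar f(X)+\partial\breve g(X)$.

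\section{Use in Algorithms}
\label{sec:use}

\subsection{Inexact Proximal Algorithm}

Fix $\tau>\bar L$. The proximal step from a point $V$ minimizes
\[
P_V(Z)=\tfrac12\big\|Z-V+\tfrac1\tau\nabla\bar f(V)\big\|^2+\tfrac1\tau\breve g(Z).
\]
We call $X$ an \emph{$\epsilon$-step from $V$} if $P_V(X)\le P_V(Z)+\epsilon$ for all $Z$. \citet{yao2016} stop their inner solver when the duality gap is at most $\epsilon$, which produces an $\epsilon$-step by weak duality. Their method is shown in Algorithm~\ref{alg:apg}.

\begin{algorithm}[ht]
\caption{Inexact nmAPG \citep[Algorithm~3]{yao2016}.}
\label{alg:apg}
\begin{algorithmic}[1]
\STATE take $\tau>\bar L$, $0<\delta<\tau-\bar L$, tolerances $\epsilon_t\ge0$, $Z_1=X_1=X_0$, $\alpha_0=0$ and $\alpha_1=1$;
\FOR{$t=1,2,\dots$}
\STATE $Y_t=X_t+\frac{\alpha_{t-1}}{\alpha_t}(Z_t-X_t)+\frac{\alpha_{t-1}-1}{\alpha_t}(X_t-X_{t-1})$;
\STATE let $Z_{t+1}$ be an $\epsilon_t$-step from $Y_t$;
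\IF{$F(Z_{t+1})\le F(X_t)-\frac\delta2\|Z_{t+1}-Y_t\|^2$}
\STATE $V_t=Y_t$ and $X_{t+1}=Z_{t+1}$;
\ELSE
\STATE $V_t=X_t$, and let $X_{t+1}$ be an $\epsilon_t$-step from $X_t$;
\ENDIF
\STATE $\alpha_{t+1}=\frac12\big(1+\sqrt{1+4\alpha_t^2}\big)$;
\ENDFOR
\end{algorithmic}
\end{algorithm}

In either branch, $X_{t+1}$ is an $\epsilon_t$-step from $V_t$. Let $d_t=\|X_{t+1}-V_t\|^2$. The next result contains Theorem~7 of \citet{yao2016}, together with the rate in their Proposition~8.

\begin{theorem}
\label{thm:conv}
Suppose that $\sum_t\epsilon_t<\infty$, and let $C=\frac2\delta\big(F(X_1)-\inf F+\tau\sum_t\epsilon_t\big)$.
\begin{itemize}
\item[(i)] The sequence $\{X_t\}$ is bounded, and hence has a limit point.
\item[(ii)] $\sum_t d_t\le C$. Thus $d_t\to0$ and $\min_{t\le T}d_t\le C/T$.
\item[(iii)] Every limit point $X_*$ is a critical point of \eqref{eq:pro}, and satisfies
\begin{equation}
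F(X_*)\le F(Z)+\tau\|Z-X_*\|^2\quad\text{for all }Z.
\label{eq:quad}
\end{equation}
\end{itemize}
\end{theorem}

Inequality \eqref{eq:quad} shows directly that zero is a Fr\'echet subgradient of $F$ at $X_*$. The conclusion therefore also holds when criticality is defined through the original objective. The proof never uses the formula for $Y_t$, so any extrapolation rule is allowed.

\subsection{Frank-Wolfe Algorithm}

The only other statement labeled as a theorem in \citet{yao2016} is in their Section~4.2. Iteration $t$ of their Frank-Wolfe variant ends by optimizing $F$ over matrices of rank at most $t$. The claim, as its proof makes explicit, is that if a critical point of rank $r$ exists, then iteration $r$ returns a critical point. We do not reprove this claim, because it does not hold under A1 and A2. The results above are independent of it.

\begin{remark}
\label{rem:fw}
There is a loss $f$ on $\R^{2\times2}$ such that $F=f+\|\cdot\|_*$ satisfies A1 and A2 and has a critical point of rank one, while the unique minimizer of $F$ among matrices of rank at most one is not critical.
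\end{remark}

\section{Conclusion}
\label{sec:conc}

We gave elementary proofs of the decomposition behind the redistribution of nonconvexity, and of the convergence of the associated inexact proximal algorithm. The first compares three sums with common weights, and treats group and low-rank regularizers together with the optimal modulus. The second applies one inequality at the current iterate to obtain descent, and at an arbitrary point to obtain criticality.

\appendix
\section{Proofs}
\label{sec:proofs}

\subsection{Theorem~\ref{thm:smooth}}

\begin{proof}
Let $\phi(a)=\kappa_0a-\kappa(a)$ and $\Phi(X)=\sum_i\phi(\sigma_i(X))=-h(X)$. The function $\phi$ is convex and $\rho$-Lipschitz smooth, with $\phi(0)=\phi'(0)=0$. Hence, for $a,b\ge0$,
\begin{equation}
|\phi'(a)-\phi'(b)|\le\rho|a-b|,\qquad
0\le\phi'(a)\le\rho a,\qquad
0\le R_\phi(b,a)\le\tfrac\rho2(a-b)^2 .
\label{eq:scalar}
\end{equation}
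Appending zero rows is a linear isometry that preserves $\Phi$, so we may assume $m=n$. Fix a full SVD of each matrix. For $X=\sum_ia_iu_iv_i^\top$, define $G(X)=\sum_i\phi'(a_i)u_iv_i^\top$. Given a second matrix $Y=\sum_jb_jp_jq_j^\top$, put
\[
w_{ij}=\tfrac12\big(\la u_i,p_j\ra^2+\la v_i,q_j\ra^2\big)\ge0,\qquad
e_{ij}=\tfrac12\big(\la u_i,p_j\ra-\la v_i,q_j\ra\big)^2\ge0 .
\]
The four families of singular vectors are orthonormal bases, so every row and column of $(w_{ij})$ sums to one. Moreover, $\la u_iv_i^\top,p_jq_j^\top\ra=\la u_i,p_j\ra\la v_i,q_j\ra=w_{ij}-e_{ij}$. These two facts give
\begin{align}
\|X-Y\|^2
&=\sum_{i,j}\big[w_{ij}(a_i^2+b_j^2)-2(w_{ij}-e_{ij})a_ib_j\big]\notag\\
&=\sum_{i,j}\big[w_{ij}(a_i-b_j)^2+2e_{ij}\,a_ib_j\big].
\label{eq:cos}
\end{align}
The same expansion, with $\phi'(a_i)$ and $\phi'(b_j)$ in place of $a_i$ and $b_j$, is
\begin{equation}
\|G(X)-G(Y)\|^2=\sum_{i,j}\big[w_{ij}(\phi'(a_i)-\phi'(b_j))^2+2e_{ij}\,\phi'(a_i)\phi'(b_j)\big].
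\label{eq:grad}
\end{equation}
Likewise, since $\la G(X),X\ra=\sum_i\phi'(a_i)a_i$,
\begin{align}
&\Phi(Y)-\Phi(X)-\la G(X),Y-X\ra\notag\\
&\qquad=\sum_{i,j}\big[w_{ij}\big(\phi(b_j)-\phi(a_i)+\phi'(a_i)a_i\big)-(w_{ij}-e_{ij})\phi'(a_i)b_j\big]\notag\\
&\qquad=\sum_{i,j}\big[w_{ij}R_\phi(b_j,a_i)+e_{ij}\,\phi'(a_i)b_j\big].
\label{eq:rem}
\end{align}
Comparing \eqref{eq:rem} and \eqref{eq:grad} with \eqref{eq:cos} term by term, using \eqref{eq:scalar}, we obtain
\[
0\le\Phi(Y)-\Phi(X)-\la G(X),Y-X\ra\le\tfrac\rho2\|X-Y\|^2,
\qquad
\|G(X)-G(Y)\|\le\rho\|X-Y\| .
\]
The two-sided bound shows that $\Phi$ is differentiable with gradient $G$. It also shows that $\Phi$ lies above its tangent planes, so $\Phi$ is convex. The last bound shows that $\nabla\Phi$ is $\rho$-Lipschitz. The statement for vectors is the case $m=1$.
\end{proof}

\subsection{Corollary~\ref{cor:split}}

\begin{proof}
The function $\breve g$ is a nonnegative combination of norms of affine maps, so it is convex. By Theorem~\ref{thm:smooth}, $\bar g(x)=\sum_k\mu_kh(A_kx+B_k)$ is concave and differentiable. For $\|z\|=1$, the chain rule, Theorem~\ref{thm:smooth} and the Cauchy--Schwarz inequality give
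\[
\la\nabla\bar g(x)-\nabla\bar g(y),z\ra
\le\rho\sum_k\mu_k\|A_k(x-y)\|\,\|A_kz\|
\le\rho\lambda\|x-y\| . \qedhere
\]
\end{proof}

\subsection{Theorem~\ref{thm:conv}}

\begin{proof}
Expanding the square shows that, up to a term independent of $Z$, $\tau P_V(Z)$ equals
\[
F(Z)+\big[\tfrac\tau2\|Z-V\|^2-R_{\bar f}(Z,V)\big].
\]
By \eqref{eq:taylor} and $0<\delta<\tau-\bar L$, the bracket lies between $\frac\delta2\|Z-V\|^2$ and $\tau\|Z-V\|^2$. As $X_{t+1}$ is an $\epsilon_t$-step from $V_t$, it follows that
\begin{equation}
F(X_{t+1})+\tfrac\delta2d_t\le F(Z)+\tau\|Z-V_t\|^2+\tau\epsilon_t
\quad\text{for all }Z.
\label{eq:key}
\end{equation}

Every iteration satisfies $F(X_{t+1})+\frac\delta2d_t\le F(X_t)+\tau\epsilon_t$. This follows from the test in step~5 when the test succeeds, and from \eqref{eq:key} with $Z=X_t=V_t$ when it fails. Summing over $t\le T$ gives
\[
F(X_{T+1})+\frac\delta2\sum_{t=1}^Td_t\le F(X_1)+\tau\sum_{t=1}^\infty\epsilon_t ,
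\]
and A1 yields (i) and (ii).

Let $X_{t+1}\to X_*$ along a subsequence. Since $d_t\to0$, also $V_t\to X_*$ along it. As $F$ is continuous and $\epsilon_t\to0$, the limit of \eqref{eq:key} is \eqref{eq:quad}.

Criticality is the first-order condition for \eqref{eq:quad}. Explicitly, take any $W$ and put $Z=X_*+s(W-X_*)$ with $0<s<1$. By \eqref{eq:quad} and the convexity of $\breve g$,
\[
0\le\frac{\bar f(Z)-\bar f(X_*)}{s}+\breve g(W)-\breve g(X_*)+\tau s\|W-X_*\|^2 .
\]
Letting $s\to0$ gives $\breve g(W)\ge\breve g(X_*)-\la\nabla\bar f(X_*),W-X_*\ra$, that is, $-\nabla\bar f(X_*)\in\partial\breve g(X_*)$.
\end{proof}

\subsection{Remark~\ref{rem:fw}}

\begin{proof}
Let $O=\Diag(3,2)$, $Q=\Diag(10,0)$ and $E=\Diag(1,0)$. Take a $C^\infty$ function $\chi\ge0$ that equals one near $Q$ and vanishes for $\|X-Q\|\ge1$. Define
\[
f(X)=\tfrac12\|X-O\|^2+\chi(X)\exp\la O-Q-E,\,X-Q\ra .
\]
Then A1 and A2 hold, and $\nabla f(Q)=-E$. Since $\|W\|_*\ge\la E,W\ra$ for all $W$, with equality at $Q$, we have $E\in\partial\|Q\|_*$. So $Q$ is a critical point of rank one.

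For $X=suv^\top$ with $s\ge0$ and unit vectors $u,v$,
\[
F(X)\ge\tfrac{13}2+\tfrac12s^2+s-s\,u^\top Ov\ge\tfrac92+\tfrac12(s-2)^2 .
\]
The value $\frac92$ is attained only at $\Diag(2,0)$, which is thus the unique minimizer of rank at most one. However, $F(\Diag(2,s))=\frac92-s+\frac12s^2$ for $s\ge0$. This point has a negative directional derivative, so it is not critical.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Ahookhosh et~al.(2021)]{ahookhosh2021}
M.~Ahookhosh, A.~Themelis, and P.~Patrinos.
A Bregman forward-backward linesearch algorithm for nonconvex composite optimization: Superlinear convergence to nonisolated local minima.
\emph{SIAM Journal on Optimization}, 31(1):653--685, 2021.

\bibitem[Andersson et~al.(2016)]{andersson2016}
F.~Andersson, M.~Carlsson, and K.-M. Perfekt.
Operator-Lipschitz estimates for the singular value functional calculus.
\emph{Proceedings of the American Mathematical Society}, 144(5):1867--1875, 2016. arXiv:1503.05023.

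\bibitem[Cand\`es et~al.(2008)]{candes2008}
E.J. Cand\`es, M.B. Wakin, and S.~Boyd.
Enhancing sparsity by reweighted $\ell_1$ minimization.
\emph{Journal of Fourier Analysis and Applications}, 14(5--6):877--905, 2008.

\bibitem[Drusvyatskiy and Kempton(2015)]{drusvyatskiy2015}
D.~Drusvyatskiy and C.~Kempton.
Variational analysis of spectral functions simplified.
Preprint arXiv:1506.05170, 2015.

\bibitem[Fan and Li(2001)]{fan2001}
J.~Fan and R.~Li.
Variable selection via nonconcave penalized likelihood and its oracle properties.
\emph{Journal of the American Statistical Association}, 96(456):1348--1360, 2001.

\bibitem[Gu et~al.(2018)]{gu2018}
B.~Gu, D.~Wang, Z.~Huo, and H.~Huang.
Inexact proximal gradient methods for non-convex and non-smooth optimization.
In \emph{AAAI Conference on Artificial Intelligence}, 2018. arXiv:1612.06003.

\bibitem[Gui et~al.(2016)]{gui2016}
H.~Gui, J.~Han, and Q.~Gu.
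Towards faster rates and oracle property for low-rank matrix estimation.
In \emph{International Conference on Machine Learning}, pages 2300--2309, 2016.

\bibitem[Kittaneh(1985)]{kittaneh1985}
F.~Kittaneh.
On Lipschitz functions of normal operators.
\emph{Proceedings of the American Mathematical Society}, 94(3):416--418, 1985.

\bibitem[Lewis(1995)]{lewis1995}
A.S. Lewis.
The convex analysis of unitarily invariant matrix functions.
\emph{Journal of Convex Analysis}, 2:173--183, 1995.

\bibitem[Li and Lin(2015)]{li2015}
H.~Li and Z.~Lin.
Accelerated proximal gradient methods for nonconvex programming.
In \emph{Advances in Neural Information Processing Systems}, pages 379--387, 2015.

\bibitem[Mirsky(1975)]{mirsky1975}
L.~Mirsky.
A trace inequality of John von Neumann.
\emph{Monatshefte f\"ur Mathematik}, 79:303--306, 1975.

\bibitem[Pauwels(2024)]{pauwels2024}
E.~Pauwels.
A note on stationarity in constrained optimization.
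Preprint arXiv:2402.09831, 2024.

\bibitem[Schmidt et~al.(2011)]{schmidt2011}
M.~Schmidt, N.~Le~Roux, and F.~Bach.
Convergence rates of inexact proximal-gradient methods for convex optimization.
In \emph{Advances in Neural Information Processing Systems}, pages 1458--1466, 2011.

\bibitem[Themelis et~al.(2018)]{themelis2018}
A.~Themelis, L.~Stella, and P.~Patrinos.
Forward-backward envelope for the sum of two nonconvex functions: Further properties and nonmonotone linesearch algorithms.
\emph{SIAM Journal on Optimization}, 28(3):2274--2303, 2018.

\bibitem[Tropp(2015)]{tropp2015}
J.A. Tropp.
An introduction to matrix concentration inequalities.
\emph{Foundations and Trends in Machine Learning}, 8(1--2):1--230, 2015. arXiv:1501.01571.

\bibitem[Wang et~al.(2014)]{wang2014}
Z.~Wang, H.~Liu, and T.~Zhang.
Optimal computational and statistical rates of convergence for sparse nonconvex learning problems.
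\emph{Annals of Statistics}, 42(6):2164--2201, 2014.

\bibitem[Yao and Kwok(2016)]{yao2016}
Q.~Yao and J.T. Kwok.
Efficient learning with a family of nonconvex regularizers by redistributing nonconvexity.
Preprint arXiv:1606.03841, 2016 (extended version dated February 2017). A later revision appeared in \emph{Journal of Machine Learning Research}, 18(179):1--52, 2018.

\bibitem[Yao et~al.(2017)]{yao2017}
Q.~Yao, J.T. Kwok, F.~Gao, W.~Chen, and T.-Y. Liu.
Efficient inexact proximal gradient algorithm for nonconvex problems.
In \emph{International Joint Conference on Artificial Intelligence}, 2017. arXiv:1612.09069.

\bibitem[Zhang(2010)]{zhang2010}
C.-H. Zhang.
Nearly unbiased variable selection under minimax concave penalty.
\emph{Annals of Statistics}, 38(2):894--942, 2010.

\end{thebibliography}

\end{document}
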